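\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Physics Informed Neural Networks Of Optimal Size And Bounded Depth For Parabolic Equations Over Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many weights a $\tanh$ network needs in order to map an initial condition, a point and a time to the solution of a parabolic equation. For the heat equation on the interval and initial conditions of Sobolev smoothness $r$, Zelig and Dekel proved that $O(\epsilon^{-3/r})$ weights give accuracy $\epsilon$. We show that the correct order is $\epsilon^{-1/r}$. We then prove that the correct order is $\epsilon^{-d/r}$ on every closed $d$-dimensional manifold, for semilinear equations with an analytic nonlinearity and with scattered point samples as input. This covers the Allen-Cahn equation on the sphere and the torus. The bounds contain no logarithmic factors, the depth is independent of $\epsilon$, the weights are polynomially bounded in $1/\epsilon$, and the residual of the equation is also at most $\epsilon$.
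\end{abstract}

\section{Introduction}

A time dependent Partial Differential Equation (PDE) often has to be solved for many initial conditions. Operator learning \cite{LuLu} replaces the repeated solves by one network, which receives the initial condition as part of its input. Physics Informed Neural Networks (PINNs) \cite{RPK} allow such a network to be trained on the residual of the equation. In both approaches one would like to know how large the network must be.

Zelig and Dekel \cite{ZD} introduced spectral PINNs over manifolds, made of a transformation block, a time stepping block and a reconstruction block. Their main result \cite[Theorem 5]{ZD} concerns the heat equation on $[0,1]$ and sine series $f$ with $\|f^{(r)}\|_{2}\le1$. It provides a $\tanh$ network with
\begin{equation}
O\big(\epsilon^{-3/r}+\epsilon^{-1/r}\log^{2}(\epsilon^{-(1+1/r)})\big)\label{eq:ZD}
\end{equation}
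weights, whose input is the sine coefficients of $f$, a point and a time, and whose $L_{2}$ error is at most $\epsilon$ at every time. Point samples, curved manifolds and the Allen-Cahn equation are treated there experimentally.

For nonlinear parabolic equations on flat domains, algebraic size bounds have been obtained by emulating finite difference schemes \cite{LMK}, spectral schemes \cite{CSW} and Picard iteration \cite{FTO,FOW}. The Picard constructions have depth $O(\log^{2}\epsilon^{-1})$. De Ryck and Mishra \cite{DM} treat $\tanh$ operator networks on the flat torus, including physics informed ones, with logarithmic depth and a width bound larger than $\epsilon^{-2d/r}$. Rates for general holomorphic operators, with exact encoders and decoders, are proved in \cite{HSZ}. The closest result known to us is due to Schaeffer \cite[Theorem 1.1]{Sch}. If the data have $r$ more derivatives than the error norm, his architecture has $O(\epsilon^{-d/r})$ trainable spectral weights, which are shared and are combined with fixed transforms. For a polynomial nonlinearity, his bound for the network without sharing is $O(\epsilon^{-d/r-1/s}\log^{2}\epsilon^{-1})$, where $s\le1$ is the order in time, and the depth is $O(\log^{2}\epsilon^{-1})$. That work also covers stronger norms and rough or gradient dependent nonlinearities, which we do not consider.

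In this paper every nonzero weight between the input and the output is counted. We prove the following.
\begin{itemize}
\item[(i)] In the setting of \cite{ZD}, the bound \eqref{eq:ZD} can be replaced by $O(\epsilon^{-1/r})$, and this is optimal (Theorem \ref{thm:interval}). The same holds with an analytic reaction term (Theorem \ref{thm:interval-nl}).
\item[(ii)] On any closed $d$-dimensional manifold, the solution operator of $u_{t}=\Delta u+F(u)$ on a ball of $W_{p}^{r}$, $r>d/p$, is approximated from scattered samples with $O(\epsilon^{-d/r})$ weights and a depth independent of $\epsilon$ (Theorem \ref{thm:main}). The time interval is arbitrary, and the same network has a residual of at most $\epsilon$. The size is optimal, even if accuracy is required at just one time (Theorem \ref{thm:lower}).
\end{itemize}
Thus, solving the nonlinear equation takes only a constant multiple of the weights needed to read the initial condition. To our knowledge, this was not known even on flat domains and with unrestricted depth.

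Several of our tools have earlier sources. Confining the nonlinear solve to a coarse grid is the idea of two-grid methods \cite{Xu}, and collecting sources into local moments is the idea of the fast Gauss transform \cite{GS}. Picard iteration is unrolled into layers in \cite{FTO}, and sparse Taylor expansions of holomorphic solution maps are developed in \cite{CDS}. Our construction adds a splitting of the solution that leaves only a short linear evolution at the finest scale, and a way to evaluate that evolution with a bounded number of weights per sample. It also covers long times in bounded depth, by predicting both the solution and its linearization crudely and then taking a fixed number of Newton steps.

Section 2 fixes the setting, and Section 3 presents the two principles behind the architecture. Section 4 treats the heat equation on the interval, and Section 5 treats nonlinear equations over manifolds. Section 6 lists open questions. All proofs are in the appendix.

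\section{Preliminaries}

\subsection{Physics informed neural networks}

A Multi Layer Perceptron (MLP) alternates affine maps with the coordinate-wise $\tanh$, and ends with an affine map. Its \emph{number of weights} is the number of nonzero entries in all its matrices and bias vectors. This is also the count in the proofs of \cite{ZD}, where the sizes of parallel subnetworks are added.

Let $\M\subset\R^{n}$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$. It carries a smooth Riemannian metric, with measure $\mu$ and Laplace-Beltrami operator $\Delta$. We consider
\begin{equation}
u_{t}=\Delta u+F(u),\qquad u(\cdot,0)=f,\qquad t\in[0,T],\label{eq:pde}
\end{equation}
where $F:\R\to\R$ is real analytic and $sF(s)\le C(1+s^{2})$. A diffusion coefficient can be absorbed in the metric. The heat equation is $F=0$ and the Allen-Cahn equation is $F(u)=u-u^{3}$. The initial conditions range over
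\[
W:=\{f:\|f\|_{W_{p}^{r}(\M)}\le R\},\qquad R>0,\quad r\in\mathbb{N},\quad1\le p\le\infty,\quad r>d/p.
\]
We fix $0<\gamma<\min(1/2,r-d/p)$, so that $W$ is bounded in the H\"older space $C^{\gamma}(\M)$. By the comparison principle, the solution $u_{f}$ exists on $[0,T]$ and $|u_{f}|\le R_{1}$, with one constant $R_{1}$ for all $f\in W$.

We measure the quality of a smooth function $U$ on $\M\times[0,T]$ by
\[
\E(f,U):=\sup_{0\le t\le T}\|u_{f}(t)-U(t)\|_{p}+\Big(\int_{0}^{T}\|U_{t}-\Delta U-F(U)\|_{p}^{2}\,dt\Big)^{1/2}.
\]
For $p=2$, the first term is the error estimated in \cite{ZD}. The square of the second term is the integral form of the differential loss of a PINN.

Constants $c,C>0$, including those in $O(\cdot)$, may depend on $\M,F,T,r,p,R$ and on the orders of differentiation or accuracy involved. They never depend on $f$, on the sample locations, on $\epsilon$, or on the resolution $h$, which is always assumed sufficiently small. A quantity is \emph{negligible} if it is $O(h^{B})$ for every $B$.

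\subsection{The heat semigroup over manifolds}

The operators $S_{t}:=e^{t\Delta}$ are positive, preserve constants and integrals, and are contractions on every $L_{p}$. We write $S_{t}(x,y)$ for their symmetric kernels. We use the following classical estimates (see \cite{CLY} and \cite[Chapter 15]{Taylor}). For $0<t\le T+1$ and integers $0\le b\le b'$,
\begin{gather}
S_{t}(x,y)+\sqrt{t}\,|\nabla_{x}S_{t}(x,y)|\le Ct^{-d/2}e^{-\dist(x,y)^{2}/(Ct)},\label{eq:gauss}\\
\|S_{t}\phi\|_{C^{b'}}\le Ct^{-(b'-b)/2}\|\phi\|_{C^{b}}.\label{eq:smoothing}
\end{gather}
The second one follows, for instance, from the maximum principle applied to $\sum_{i\le b}|\nabla^{i}S_{t}\phi|^{2}+t|\nabla^{b+1}S_{t}\phi|^{2}$ and the semigroup property. By \eqref{eq:gauss}, the mass of $S_{t}(x,\cdot)$ at distance more than $\ell$ from $x$ is at most $Ce^{-\ell^{2}/(Ct)}$.

\section{The architecture of the networks}

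We describe our networks through circuits, whose gates are more convenient than single neurons. Throughout the paper,
\[
\delta:=\frac{1}{r+8},\qquad\eta:=\frac{\delta}{28},\qquad H:=h^{1-\delta},
\]
and $\zeta\in C_{c}^{\infty}(-2,2)$ is a fixed function equal to $1$ on $[-1,1]$. In the end we take $h\asymp\epsilon^{1/r}$.

\begin{defn}
A \emph{circuit} is a family, indexed by $h$, of acyclic computation graphs of bounded depth. Its \emph{cost} is the sum of the costs of its gates, which are of three kinds.
\begin{enumerate}
\item An affine function of $k$ variables with coefficients $O(h^{-C})$. Its cost is $k+1$.
\item The product of two variables, or $\tanh$. Its cost is $1$.
\item A \emph{smooth gate of bandwidth} $\Lambda\ge1$. This is a function $\varphi\in C^{\infty}(\R^{k})$, $k\le C$, supported in $[-C,C]^{k}$, with $\|\varphi\|_{C^{i}}\le C_{i}\Lambda^{i}$ for all $i\ge0$. Its cost is $\Lambda^{k}h^{-\eta}$.
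\end{enumerate}
The constants are common to all gates and all $h$.
\end{defn}

In particular, a fixed function in $C_{c}^{\infty}(\R^{k})$ costs $h^{-\eta}$. The next theorem puts the techniques of \cite{Mh,DLM} in the form that we need. A general account of the emulation of circuits by networks is given in \cite{Kr}.

\begin{thm}
\label{thm:emulate}Consider a circuit of cost $N=O(h^{-C})$ whose inputs range over $[-C,C]$. For any $B>0$ there is an MLP of bounded depth, with $O(N)$ weights of magnitude $O(h^{-C})$, which approximates the circuit within $h^{B}$, together with all partial derivatives of order at most $2$.
\end{thm}

Our budget is $O(h^{-d})$. We can therefore spend a small power of $1/h$ per node on a grid of mesh $H$, but only a constant per node on a grid of mesh $h$. The second principle is that the nonlinearity need not be resolved below the scale $H$. Suppose that $f\in W$ and that a smooth function $g$ satisfies
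\begin{equation}
\|f-g\|_{p}\le Ch^{r},\qquad\|f-g\|_{\infty}\le Ch^{\gamma},\qquad\|g\|_{C^{b}}\le Ch^{-b}\quad(b\ge0).\label{eq:g}
\end{equation}
Define
\[
Y_{t}:=\zeta(t/H^{2})S_{t}(\Id-S_{H^{2}})^{r},\qquad v(t):=Y_{t}g,\qquad a_{0}(t):=S_{t}g-v(t),
\]
and write $\K_{s}\phi(t):=\int_{s}^{t}S_{t-\tau}\phi(\tau)\,d\tau$.

\begin{thm}
\label{thm:split}The equation $w=a_{0}+\K_{0}F(w)$ has a smooth solution on $\M\times[0,T]$ such that $\|w-u_{f}\|_{\infty}\le CH^{\gamma}$,
\begin{equation}
\|\partial_{t}^{i}w(t)\|_{C^{b}}\le C(t+H^{2})^{-i-b/2}\qquad(i,b\ge0),\label{eq:w-smooth}
\end{equation}
and $\E(f,v+w)\le Ch^{r}$. The function $a_{0}$ also satisfies \eqref{eq:w-smooth}, and $\|a_{0}(0)-f\|_{\infty}\le CH^{\gamma}$.
\end{thm}

We call $v$ the \emph{fine part} and $w$ the \emph{coarse part}. The network computes $v+w$ with three blocks, which we name after those of \cite{ZD}.
\begin{enumerate}
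\item \textbf{Transformation Block -} It computes the coefficients of $g$ and the values of $a_{0}$ on a coarse grid.
\item \textbf{Time Stepping Block -} It computes $w$ on a bounded number of space-time grids, which become coarser as time advances.
\item \textbf{Reconstruction Block -} Given $(x,t)$, it interpolates $w$ and evaluates $v$ from the coefficients of $g$.
\end{enumerate}
In contrast to \cite{ZD}, the query time enters only in the last block. Also, frequencies are separated by the heat semigroup, so that no eigenfunction of a general manifold has to be evaluated.

\section{The heat equation over $\Omega=[0,1]$}

We begin with the setting of \cite{ZD}. Fix $\alpha>0$ and $r\in\mathbb{N}$, and let
\[
W_{\sin}:=\Big\{f=\sum_{k\ge1}c_{k}\sin(2\pi kx):\ \|f^{(r)}\|_{2}^{2}=\tfrac12\sum_{k\ge1}(2\pi k)^{2r}c_{k}^{2}\le1\Big\}.
\]
The solution of $u_{t}=\alpha u_{xx}$ is $u_{f}=\sum_{k}c_{k}e^{-\lambda_{k}t}\sin(2\pi kx)$, where $\lambda_{k}=4\pi^{2}\alpha k^{2}$. Here $\E$ is taken in $L_{2}[0,1]$, with $\Delta=\alpha\partial_{x}^{2}$.

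For $K$ modes, the bounds of \cite{ZD} for time stepping and reconstruction are of orders $K^{3}$ and $K^{2}$. Both can be lowered to $K$. A single neuron is enough for a decaying exponential, and all $K$ sines can be assembled from $O(\sqrt{K})$ sines and cosines.

\begin{thm}
\label{thm:interval}For every $0<\epsilon<1$ there are $K\le C\epsilon^{-1/r}$ and an MLP $\tilde{u}$ of depth at most $C$, with at most $C\epsilon^{-1/r}$ weights of magnitude at most $C\epsilon^{-C}$, such that
\[
\E\big(f,\tilde{u}(c_{1},\dots,c_{K},\cdot,\cdot)\big)\le\epsilon,\qquad\forall f\in W_{\sin}.
\]
Conversely, suppose that an MLP of any depth takes as input $(x,t)$ and finitely many of the $c_{k}$, and has $L_{2}$ error at most $\epsilon$ for all $f\in W_{\sin}$ and $t\in[0,T]$. Then it has at least $\epsilon^{-1/r}/(2\pi)-1$ weights.
\end{thm}

\section{Nonlinear equations over closed manifolds}

The input is now the vector $\vec{f}=(f(x))_{x\in X}$ of samples on a finite set $X\subset\M$. We assume only that the \emph{fill distance} $\max_{y\in\M}\dist(y,X)$ is at most $h$.

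\subsection{Architecture and theory}

We first define the grids. Put $A:=3r+10d+34$ and fix an integer $m\ge(A+d)/\eta$. Let $0\le\psi\in C_{c}^{\infty}(-1,1)$ satisfy $\sum_{l\in\Z}\psi(\cdot-l)=1$. Consider nodes $t_{l}$ with spacing $\tau$, on the line or spanning a compact interval, and the operator
\begin{equation}
\phi\mapsto\sum_{l}\psi\big((t-t_{l})/\tau\big)L_{l}\phi(t).\label{eq:blend}
\end{equation}
Here $L_{l}$ is Lagrange interpolation at $t_{l},\dots,t_{l+m-1}$, or at the last $m$ nodes if these are not all available. This operator is local, is bounded in the maximum norm, and reproduces polynomials of degree less than $m$. For the nodes $\Z$ it has the form $\sum_{k}\phi(k)\beta(t-k)$ with $\beta\in C_{c}^{\infty}(-m,m)$. We also write $\beta$ for the tensor product of $d$ copies of this function.

Using scaled projections onto tangent spaces, choose finitely many affine maps $\kappa_{\nu}:\R^{n}\to\R^{d}$ and open sets $O_{\nu}\subset\M$ such that $\kappa_{\nu}:O_{\nu}\to(-4,4)^{d}$ is a diffeomorphism. Let $O_{\nu}(s)$ be the part of $O_{\nu}$ over $(-s,s)^{d}$. We arrange that the sets $O_{\nu}(1)$ cover $\M$, and take $\chi_{\nu}\in C_{c}^{\infty}(\R^{n})$ whose restrictions to $\M$ form a partition of unity subordinate to them. For a small mesh $\sigma$ and $z=(\nu,k)$, $k\in\Z^{d}$, put
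\[
b_{z}^{\sigma}(x):=\chi_{\nu}(x)\beta(\kappa_{\nu}x/\sigma-k),\qquad x\in\M.
\]
Let $Z_{\sigma}$ be the set of the $O(\sigma^{-d})$ indices with $b_{z}^{\sigma}\not\equiv0$, and identify $z$ with the point $\kappa_{\nu}^{-1}(\sigma k)\in O_{\nu}$. By Taylor's theorem,
\begin{equation}
\Big\|\phi-\sum_{z\in Z_{\sigma}}\phi(z)b_{z}^{\sigma}\Big\|_{\infty}\le C\sigma^{m}\|\phi\|_{C^{m}}.\label{eq:quasi}
\end{equation}

Next, let $H_{j}:=Hh^{-j\eta}$ and $J:=28(r+7)-1$, so that $H_{-1}\ge h$, $H_{J}=h^{\eta}$ and $H_{J+1}=1$. We cover $[0,T]$ by
\[
I_{0}:=[0,2H_{1}^{2}],\qquad I_{j}:=[H_{j}^{2},2H_{j+1}^{2}]\quad(0<j<J),\qquad I_{J}:=[H_{J}^{2},T].
\]
The grid $\Gamma_{j}$ is the product of $Z_{H_{j-1}}$ with the nodes that divide $I_{j}$ into $\lceil|I_{j}|/H_{j-1}^{2}\rceil\asymp h^{-4\eta}$ equal steps. For the cost estimates we note that
\begin{equation}
|\Gamma_{j}|\le CH_{j}^{-d}h^{-(d+4)\eta},\qquad H^{-d}h^{-(4d+10)\eta}\le h^{-d(1-\delta/2)}.\label{eq:budget}
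\end{equation}
Let $\Pi_{j}$ be restriction to $\Gamma_{j}$. Let $E_{j}:\ell_{\infty}(\Gamma_{j})\to C(\M\times I_{j})$ be the tensor product of the schemes \eqref{eq:quasi} and \eqref{eq:blend}, so that $\|E_{j}\|\le C$. Since $t+H^{2}\ge H_{j}^{2}$ on $I_{j}$, the bound \eqref{eq:w-smooth} and the chain rule give
\begin{equation}
\|\phi-E_{j}\Pi_{j}\phi\|_{C(\M\times I_{j})}\le Ch^{m\eta}\le Ch^{A}\qquad\text{for }\phi=w\text{ and }\phi=F(w).\label{eq:interp}
\end{equation}

We can now state what each block achieves. The circuits do not depend on $f\in W$, and errors on grids are measured in the maximum norm.

\begin{enumerate}
\item \textbf{Transformation block.} This block is linear. It is sparse because each coefficient of $g$ contributes to a bounded number of coarse moments.
\begin{thm}
\label{thm:C}A circuit of cost $O(h^{-d})$ computes from $\vec{f}$ bounded coefficients $(c_{z})_{z\in Z_{h}}$ for which $g=\sum_{z}c_{z}b_{z}^{h}$ satisfies \eqref{eq:g}. It also computes $\Pi_{0}a_{0}$ with error $O(h^{A})$.
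\end{thm}

\item \textbf{Time stepping block.} This is the only block that involves $F$. Its cost is of lower order than the number of samples.
\begin{thm}
\label{thm:D}There is a circuit of cost $O(h^{-d(1-\delta/2)})$ with the following property. For any $f\in W$ and $g$ satisfying \eqref{eq:g}, given $\Pi_{0}a_{0}$ with error $O(h^{A})$, it computes $\Pi_{0}w,\dots,\Pi_{J}w$ with error $O(h^{A})$.
\end{thm}

\item \textbf{Reconstruction block.} A smooth gate for each of the functions $Y_{t}b_{z}^{h}$ would exceed the budget. Instead, the block selects the coefficients near $x$ and routes them to a small number of gates.
\begin{thm}
\label{thm:R}There are circuits of cost $O(h^{-d})$ which receive $(x,t)$ and evaluate
\begin{itemize}
\item[(i)] $w(x,t)$, given $\Pi_{0}w,\dots,\Pi_{J}w$ with error $O(h^{A})$;
\item[(ii)] $v(x,t)$, given the coefficients $(c_{z})$ of Theorem \ref{thm:C}.
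\end{itemize}
In both cases the error is $O(h^{r})$ in $C^{2}(\M\times[0,T])$.
\end{thm}
\end{enumerate}

Together, the three blocks give our main result.

\begin{thm}
\label{thm:main}There are constants $c,C>0$, depending only on $\M,F,T,r,p,R$, with the following property. Let $0<\epsilon<1$, and let $X\subset\M$ be a finite set with fill distance at most $c\epsilon^{1/r}$. Then there is an MLP $\tilde{u}$ of depth at most $C$, with at most $C\epsilon^{-d/r}$ weights of magnitude at most $C\epsilon^{-C}$, such that
\[
\E\big(f,\tilde{u}(\vec{f},\cdot,\cdot)\big)\le\epsilon,\qquad\forall f\in W.
\]
\end{thm}

\subsection{Optimality and examples}

The size cannot be reduced by more depth, larger weights, or a different continuous encoding of the input. The proof adapts the classical arguments by fooling functions \cite{Novak} and by the Borsuk-Ulam theorem \cite{DHM}.

\begin{thm}
\label{thm:lower}Let $\tilde{u}$ be an MLP with $N$ weights.
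\begin{itemize}
\item[(i)] For every finite sampling set $X$ and every $t\in[0,T]$,
\[
\sup_{f\in W}\|u_{f}(t)-\tilde{u}(\vec{f},\cdot,t)\|_{p}\ge c(N+1)^{-r/d}.
\]
\item[(ii)] At $t=0$ the same bound holds when $\vec{f}$ is replaced by any finite vector of continuous functionals on $W$, such as Laplace-Beltrami coefficients.
\end{itemize}
\end{thm}

For example, consider the Allen-Cahn equation on the sphere or on the embedded torus, which are the nonlinear test cases of \cite{ZD}. For a ball of $W_{2}^{r}$, $r\ge2$, the least number of weights that gives $L_{2}$ accuracy $\epsilon$ is of exact order $\epsilon^{-2/r}$.

On the interval, the nonlinear theory also applies with the spectral input of Section 4.

\begin{thm}
\label{thm:interval-nl}Theorem \ref{thm:interval} remains true for $u_{t}=\alpha u_{xx}+F(u)$ with periodic boundary conditions, for any $F$ as in Section 2.
\end{thm}

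\section{Conclusions and future work}

For analytic semilinear heat equations over closed manifolds, the optimal number of weights on a Sobolev ball is of order $\epsilon^{-d/r}$. It is attained in bounded depth by networks whose differential loss is small as well.

These are approximation results, and they do not show that training finds the networks. The depth that the proof gives is a large constant, and we do not know the least depth compatible with optimal size. Analyticity of $F$ is needed only for the prediction step on the last time interval $I_{J}$, and it would be interesting to remove it. Manifolds with boundary are also left for future work.

\appendix

\section{Appendix}

\begin{proof}[Proof of theorem \ref{thm:emulate}]
By induction on the depth, the values of all gates, and their first two derivatives with respect to the inputs, are $O(h^{-C})$. On the range of its arguments, enlarged by $1$, each gate has $C^{3}$ norm $O(h^{-C})$. Suppose that each gate is replaced by a function that is $h^{B'}$-close to it in $C^{2}$ on this range, with $B'$ large. By the chain rule and a second induction, the output changes by $O(h^{B'-C})$ in $C^{2}$, where the exponent $C$ does not depend on $B'$. We use this observation twice.

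First we remove the smooth gates. For such a gate $\varphi$, let $\sigma:=\Lambda^{-1}h^{\eta/k}$ and
\[
\omega(y):=\prod_{l=1}^{k}\tfrac12\big(\tanh(y_{l}+\tfrac12)-\tanh(y_{l}-\tfrac12)\big),\qquad\tilde{\varphi}(y):=\sum_{j\in\Z^{k}}\omega(y/\sigma-j)P_{j}(y),
\]
where $P_{j}$ is the Taylor polynomial of $\varphi$ at $\sigma j$ of degree less than $i$, and $i\ge3$. Only $O(\sigma^{-k})=O(\Lambda^{k}h^{-\eta})$ of the $P_{j}$ are nonzero. The integer shifts of $\omega$ sum to $1$, and $\omega$ and its derivatives are $O(e^{-|y|})$. The derivatives of order $b\le2$ of $\varphi-P_{j}$ are at most $C_{i}\Lambda^{i}|y-\sigma j|^{i-b}$. Hence
\[
\|\varphi-\tilde{\varphi}\|_{C^{2}(\R^{k})}=\Big\|\sum_{j}\omega(\cdot/\sigma-j)(\varphi-P_{j})\Big\|_{C^{2}(\R^{k})}\le C_{i}\sigma^{-2}(\Lambda\sigma)^{i}=C_{i}\sigma^{-2}h^{i\eta/k}.
\]
Since $\Lambda\le N$, a large fixed $i$ makes this at most $h^{B'}$. Each term of $\tilde{\varphi}$ uses a bounded number of gates of the first two kinds. We thus obtain a circuit of cost $O(N)$ without smooth gates.

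In the new circuit, insert identity gates so that all wires join consecutive levels. The depth is bounded, so the cost remains $O(N)$. For $L\ge1$, the functions
\[
\frac{\tanh(\tau y)}{\tau},\qquad\frac{\tanh(1+\tau y)-2\tanh(1)+\tanh(1-\tau y)}{\tau^{2}\tanh''(1)}
\]
approximate $y$ and $y^{2}$ within $C\tau^{2}L^{4}$ in $C^{2}[-L,L]$. Also $4y_{1}y_{2}=(y_{1}+y_{2})^{2}-(y_{1}-y_{2})^{2}$. Taking for $\tau$ a large fixed power of $h$, we replace each gate by one hidden layer of at most four neurons. After consecutive affine maps are merged, each wire and each gate accounts for $O(1)$ weights, all of polynomial magnitude.
\end{proof}

For the next proof, and again later, we need a standard perturbation lemma. Choose $0<\varrho_{1}\le1$ and $L_{F}$ so that $F$ extends holomorphically, with $|F'|\le L_{F}$, to the rectangle $|\operatorname{Re}z|<R_{1}+1$, $|\operatorname{Im}z|<\varrho_{1}$. Put $\varrho:=\varrho_{1}e^{-L_{F}T}/2$.

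\begin{lem}
\label{lem:perturb}Let $f\in W$, and let $a\in C(\M\times[0,T];\mathbb{C})$ satisfy $e_{0}:=\sup_{t}\|a(t)-S_{t}f\|_{\infty}<\varrho$. Then $w=a+\K_{0}F(w)$ has a unique continuous solution with values in the rectangle. It satisfies $\|w-u_{f}\|_{\infty}\le e^{L_{F}T}e_{0}$, depends holomorphically on $a$, and is real when $a$ is real.
\end{lem}

\begin{proof}
Start the Picard iteration at $w^{(0)}=u_{f}$. By induction, $\|w^{(i+1)}(t)-w^{(i)}(t)\|_{\infty}\le e_{0}(L_{F}t)^{i}/i!$, and the iterates stay within $\varrho_{1}/2$ of $u_{f}$. They are holomorphic in $a$, are real for real $a$, and converge uniformly. Uniqueness follows from Gronwall's inequality.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:split}]
By \eqref{eq:gauss}, $\|(\Id-S_{H^{2}})f\|_{\infty}\le CH^{\gamma}$. With \eqref{eq:g} this gives $\|v\|_{\infty}\le CH^{\gamma}$ and $\|a_{0}(t)-S_{t}f\|_{\infty}\le CH^{\gamma}$. Lemma \ref{lem:perturb} now provides $w$, with $\|w-u_{f}\|_{\infty}\le CH^{\gamma}$.

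\emph{Smoothness.} Write $\ell(t):=(t+H^{2})^{1/2}$. We have
\begin{equation}
a_{0}(t)=\big(1-\zeta(t/H^{2})\big)S_{t}g-\zeta(t/H^{2})\sum_{i=1}^{r}(-1)^{i}\binom{r}{i}S_{t+iH^{2}}g.\label{eq:a0}
\end{equation}
Each $S_{\tau}$ that appears with a nonzero factor has $\tau\ge\max(t,H^{2})$. So \eqref{eq:smoothing} shows that $a_{0}$ satisfies \eqref{eq:w-smooth}.

Suppose that \eqref{eq:w-smooth} holds for $w$ with $i=0$ and all orders up to $b$, as it does for $b=0$. The chain rule gives $\|F(w(s))\|_{C^{b}}\le C\ell(s)^{-b}$. For $t\le H^{2}$, \eqref{eq:smoothing} yields
\[
\|\K_{0}F(w)(t)\|_{C^{b+1}}\le C\int_{0}^{t}(t-s)^{-1/2}H^{-b}\,ds\le C\ell(t)^{-b-1}.
\]
For $t>H^{2}$, the same norm is at most
\[
C\int_{0}^{t/2}(t-s)^{-(b+1)/2}\,ds+C\int_{t/2}^{t}(t-s)^{-1/2}t^{-b/2}\,ds\le C\ell(t)^{-b-1}.
\]
This proves \eqref{eq:w-smooth} for $i=0$ and all $b$. The general case follows by induction on $i$ from $w_{t}=\partial_{t}a_{0}+\Delta(w-a_{0})+F(w)$.

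\emph{The error.} By \eqref{eq:gauss} and Schur's test, $\nabla S_{s}$ has norm $O(s^{-1/2})$ on every Lebesgue space. By duality, $\|\Delta S_{s}\phi\|_{p}\le Cs^{-1/2}\|\nabla\phi\|_{p}$. Integration in $s$ gives the first of the bounds
\[
\|(\Id-S_{H^{2}})\phi\|_{p}\le CH\|\nabla\phi\|_{p},\qquad\|(\Id-S_{H^{2}})\phi\|_{p}\le H^{2}\|\Delta\phi\|_{p},
\]
and the second holds because $S_{s}$ is a contraction. Apply the second bound $\lfloor r/2\rfloor$ times, and then the first once if $r$ is odd. The remaining factors have norm at most $2$, so $\|(\Id-S_{H^{2}})^{r}f\|_{p}\le CH^{r}$. Therefore $\|v(t)\|_{p}\le CH^{r}$, and $v(t)=0$ for $t\ge2H^{2}$.

The function $U:=v+w$ satisfies $U(t)=S_{t}g+\K_{0}F(w)(t)$. Its residual is therefore $F(w)-F(v+w)$, whose norm in $L_{2}(0,T;L_{p})$ is at most $CH^{r+1}$. This is at most $Ch^{r}$, since $\delta\le1/(r+1)$. Also $\|U(0)-f\|_{p}\le Ch^{r}$. Both $U$ and $u_{f}$ are bounded, so Gronwall's inequality gives $\sup_{t}\|U(t)-u_{f}(t)\|_{p}\le Ch^{r}$.
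\end{proof}

\begin{proof}[Proof of theorem \ref{thm:interval}]
Let $h=1/K$. The function
\begin{equation}
\sum_{k=1}^{K}c_{k}e^{-\lambda_{k}t}\sin(2\pi kx)\label{eq:trig}
\end{equation}
solves the heat equation and is within $(2\pi K)^{-r}$ of $u_{f}$ in $L_{2}$ at all times. We evaluate it by a circuit of cost $O(K)$.

For $0<\tau<1$, the function
\[
\frac{1}{2\tau}\Big(1-\tanh\frac{s-\log\tau}{2}\Big)=\frac{1}{\tau+e^{s}}=e^{-s}-\frac{\tau e^{-2s}}{1+\tau e^{-s}}
\]
is within $C\tau$ of $e^{-s}$ in $C^{2}[0,\infty)$. We use it with $s=\lambda_{k}t$ and $\tau=h^{r+8}$, at cost $O(1)$ for each $k$.

For the sines, identify $\mathbb{C}$ with $\R^{2}$ and let $Q:=\lceil K^{1/5}\rceil$. For $0\le j\le K$, the map $x\mapsto\zeta(x)e^{2\pi\mathrm{i}jx/Q^{5}}$ is a pair of smooth gates of bandwidth $1$. The map $z\mapsto(z/|z|)^{Q}$, multiplied by a fixed cutoff around the unit circle, is a pair of smooth gates of bandwidth $Q$. Five applications of the second map to the first give $e^{2\pi\mathrm{i}jx}$ on $[0,1]$, at cost $O(K^{2/5+\eta})$. We do this for all $j<\lceil\sqrt{K}\rceil$ and for all multiples $j\le K$ of $\lceil\sqrt{K}\rceil$. The cost is $O(K^{9/10+\eta})=O(K)$. Every $k\le K$ is a sum of two such indices, so $\sin(2\pi kx)$ is obtained from one more complex product.

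Since $\sum|c_{k}|\le C$, the resulting circuit approximates \eqref{eq:trig} within $C\tau K^{4}=Ch^{r+4}$ in $C^{2}([0,1]\times[0,T])$. Theorem \ref{thm:emulate} gives an MLP with $\E\le Ch^{r}$. It remains to take $K=\lceil C\epsilon^{-1/r}\rceil$ with $C$ large.

Conversely, an MLP with $N$ weights does not depend on some $c_{k}$ with $k\le N+1$. It gives the same output for the two functions $\pm\sqrt{2}(2\pi k)^{-r}\sin(2\pi kx)\in W_{\sin}$, which have norm $(2\pi k)^{-r}$. The error at $t=0$ therefore forces $\epsilon\ge(2\pi(N+1))^{-r}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:C}]
We obtain the coefficients by local polynomial reproduction, as in scattered data approximation \cite{Wendland}. Fix a set $\Xi\subset[-1,1]^{d}$ on which interpolation by polynomials of total degree less than $r$ is uniquely solvable. All sufficiently small perturbations of $\Xi$ have the same property, with uniformly bounded Lagrange polynomials.

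Let $z=(\nu,k)\in Z_{h}$ and $f_{\nu}:=f\circ\kappa_{\nu}^{-1}$. For a fixed $L$ and small $h$, each point of $hk+Lh\Xi$ is within $Ch$ of a point of $\kappa_{\nu}(X\cap O_{\nu})$, with $C$ independent of $L$. If $L$ is a large constant, these nearby points form, after rescaling, a small perturbation of $\Xi$. Let $c_{z}$ be the value at $hk$ of the polynomial that interpolates $f_{\nu}$ at them. It is a combination of $O(1)$ samples with bounded coefficients.

Let $Q$ be a cube of the grid $h\Z^{d}$ that meets $[-1,1]^{d}$. Let $Q^{*}$ be a concentric cube of side $Ch$ that contains all the points used by the coefficients active on $Q$. The Bramble-Hilbert lemma and the Sobolev embedding give a polynomial $P$ of degree less than $r$ with
\[
\|f_{\nu}-P\|_{L_{\infty}(Q^{*})}\le Ch^{r-d/p}|f_{\nu}|_{W_{p}^{r}(Q^{*})}.
\]
Our scheme is bounded and reproduces $P$ wherever $\chi_{\nu}\ne0$. Hence
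\[
\Big\|(\chi_{\nu}\circ\kappa_{\nu}^{-1})\Big(f_{\nu}-\sum_{k}c_{\nu,k}\beta(\cdot/h-k)\Big)\Big\|_{L_{p}(Q)}\le Ch^{r}|f_{\nu}|_{W_{p}^{r}(Q^{*})}.
\]
The cubes $Q^{*}$ have bounded overlap, so $\|f-g\|_{p}\le Ch^{r}$. The same argument with a constant $P$ gives $\|f-g\|_{\infty}\le Ch^{\gamma}$. The last bound in \eqref{eq:g} holds because the $c_{z}$ are bounded.

By \eqref{eq:a0}, each value of $a_{0}$ on $\Gamma_{0}$ is a bounded combination of at most $r+1$ numbers $S_{\tau}g(x)$, with $H^{2}\le\tau\le CH_{1}^{2}$. By \eqref{eq:gauss} and \eqref{eq:smoothing}, $\|S_{\tau}(x,\cdot)\|_{C^{m}}\le CH^{-d-m}$. Applying \eqref{eq:quasi} to this kernel with $\sigma=H_{-1}$ gives
\[
S_{\tau}g(x)=\sum_{z\in Z_{\sigma}}S_{\tau}(x,z)\int_{\M}b_{z}^{\sigma}g\,d\mu+O(h^{m\eta-d}),
\]
and $m\eta-d\ge A$. Since $h\le\sigma$, the support of each $b_{z'}^{h}$ meets the supports of $O(1)$ functions $b_{z}^{\sigma}$. All the integrals are therefore computed from $(c_{z'})$ at a total cost $O(h^{-d})$. The terms with $\dist(x,z)>H_{2}$ are negligible by \eqref{eq:gauss}, and we omit them. This leaves $O(h^{-3d\eta})$ terms in each sum. The sums cost $O(|\Gamma_{0}|h^{-3d\eta})$, which is $O(h^{-d})$ by \eqref{eq:budget}.
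\end{proof}

On the long interval $I_{J}$, a bounded number of Picard steps does not suffice. The next lemma provides the starting data for a Newton iteration. Its exponent $\theta$ may be very small, which will affect only the number of steps. We identify $Z_{H_{-1}}$ with a set of points, whose fill distance is $O(H_{-1})$ and hence at most $H$.

\begin{lem}
\label{lem:predict}Let $\Phi$ be a holomorphic map from the $\varrho$-neighborhood of $W$ in $C(\M;\mathbb{C})$ to $\mathbb{C}^{N}$, real on real functions. Assume $\|\Phi\|\le C$ for a norm on $\mathbb{C}^{N}$ that dominates each coordinate. The map, the norm and $N$ may depend on $h$. Then there are $\theta>0$, independent of $h$, and a circuit of cost $O(Nh^{-2\eta})$ with the following property. Given values $\tilde{f}(x)=f(x)+O(H^{\gamma})$, $x\in Z_{H_{-1}}$, where $f\in W$, it computes $\Phi(f)$ with error $O(h^{\theta})$ in this norm.
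\end{lem}

\begin{proof}
For $2^{-i}\ge H$, let $X_{i}$ be a maximal $2^{-i}$-separated subset of $Z_{H_{-1}}$. It has $O(2^{id})$ points and fill distance at most $2^{1-i}$. Take a continuous nonnegative partition of unity $(\pi_{i,x})_{x\in X_{i}}$ subordinate to the balls of radius $2^{2-i}$ about these points. Then
\[
P_{i}:=\sum_{x\in X_{i}}\tilde{f}(x)\pi_{i,x}\qquad\text{satisfies}\qquad\|P_{i}-f\|_{\infty}\le C2^{-i\gamma}.
\]

\emph{Localization.} Let $i_{0}$ be a constant, to be chosen below, and put $\tau:=2^{-i_{0}\gamma}$. For $j\in\Z^{X_{i_{0}}}$ define
\[
\psi_{j}:=\prod_{x\in X_{i_{0}}}\psi\big(\tilde{f}(x)/\tau-j_{x}\big),\qquad f_{j}:=\tau\sum_{x\in X_{i_{0}}}j_{x}\pi_{i_{0},x}.
\]
We keep only those $j$ for which $\psi_{j}\ne0$ for some admissible input. Their number is bounded, and $\sum_{j}\psi_{j}=1$. For an integer $q\ge2$ with $2^{-i_{0}-q}\ge H$, let
\[
e_{1}:=P_{i_{0}+1}-f_{j},\qquad e_{i}:=P_{i_{0}+i}-P_{i_{0}+i-1}\quad(2\le i\le q).
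\]
Suppose $\psi_{j}\ne0$. Then $\|f_{j}-P_{i_{0}}\|_{\infty}\le\tau$, so $\|f_{j}-f\|_{\infty}\le C\tau$ and $\|e_{i}\|_{\infty}\le C\tau2^{-i\gamma}$, with $C$ independent of $i_{0}$ and $q$. We can thus fix $i_{0}$ so that $f_{j}+\sum_{i\le q}z^{i}e_{i}$ is within $\varrho/2$ of $f$ for all complex $|z|\le2^{\gamma/2}$.

\emph{Expansion.} The function $z\mapsto\Phi(f_{j}+\sum_{i\le q}z^{i}e_{i})$ is holomorphic and bounded on this disc. The value at $z=1$ of its Taylor polynomial of degree $q$ about $0$ is
\[
T_{j}=\Phi(f_{j})+\sum_{l=1}^{q}\frac{1}{l!}\sum_{\substack{i_{1},\dots,i_{l}\ge1\\ i_{1}+\dots+i_{l}\le q}}\Phi^{(l)}(f_{j})[e_{i_{1}},\dots,e_{i_{l}}].
\]
Cauchy's estimates give $\|T_{j}-\Phi(P_{i_{0}+q})\|\le C2^{-q\gamma/2}$ and $\|\Phi(P_{i_{0}+q})-\Phi(f)\|\le C2^{-q\gamma}$. Consequently $\sum_{j}\psi_{j}T_{j}$ is within $C2^{-q\gamma/2}$ of $\Phi(f)$.

\emph{Cost.} Use the variables $y_{x}:=2+\tilde{f}(x)/(R_{1}+1)\in[1,3]$. Each $e_{i}$ is an affine function of $O(2^{id})$ of them, with coefficients bounded in $C(\M)$. By Cauchy's estimates and polarization, the multilinear map $\Phi^{(l)}(f_{j})/l!$ has norm at most $C^{l}$ for $l\ge1$. There are fewer than $2^{q}$ tuples $(i_{1},\dots,i_{l})$ in the formula for $T_{j}$, and each produces at most $C^{l}2^{qd}$ monomials. Hence $T_{j}$ is a sum of at most $C^{q}$ monomials in the $y_{x}$, of degree at most $q$, with real coefficient vectors of norm at most $C^{q}$.

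The logarithm on $[1,3]$ is the restriction of a fixed smooth gate. For $l\le q$,
\[
y_{x_{1}}\cdots y_{x_{l}}=e^{4q}\varphi\Big(\frac{1}{2q}\sum_{i=1}^{l}\log y_{x_{i}}\Big),\qquad\varphi(s):=\zeta(s)e^{2q(s-2)},
\]
and $\varphi$ is a smooth gate of bandwidth $q$. So $\sum_{j}\psi_{j}T_{j}$ is computed in a depth independent of $q$, at cost at most $C_{1}^{q}(h^{-\eta}+N)$ for a constant $C_{1}$. Choose $q=\lfloor c\log_{2}(1/h)\rfloor$, with $c$ so small that $C_{1}^{q}\le h^{-\eta}$ and $2^{-i_{0}-q}\ge H$. All coefficients are then $O(h^{-C})$, and the lemma holds with $\theta=c\gamma/2$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:D}]
Vectors carry the maximum norm and matrices the induced norm. Fix $F_{0}\in C_{c}^{\infty}(\R)$ equal to $F$ on $[-R_{1}-1,R_{1}+1]$, an interval that contains the values of $w$. Both $F_{0}$ and $F_{0}'$ are smooth gates of bandwidth $1$.

\emph{Step 1: the discrete equations.} Let $s_{j}$ be the left endpoint of $I_{j}$, and for $j\ge1$ let $a_{j}(t):=S_{t-s_{j}}w(s_{j})$. Since $v(t)=0$ for $t\ge s_{1}$, we have $w=a_{j}+\K_{s_{j}}F(w)$ on $I_{j}$ for all $j$.

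In the matrix $\Pi_{j}\K_{s_{j}}E_{j}$, delete the entries whose two spatial nodes are more than $H_{j+2}$ apart, and call the result $\mathbf{K}_{j}$. The deleted part is negligible by \eqref{eq:gauss}, because $|I_{j}|\le CH_{j+1}^{2}$. For $j=J$ nothing is deleted. Each row has $O((H_{j+2}/H_{j-1})^{d}h^{-4\eta})=O(h^{-(3d+4)\eta})$ nonzero entries, so applying $\mathbf{K}_{j}$ costs $O(H^{-d}h^{-(4d+8)\eta})$. Moreover $\|\mathbf{K}_{j}\|\le C|I_{j}|$.

We proceed by induction on $j$. We first need a vector $\mathbf{a}_{j}=\Pi_{j}a_{j}+O(h^{A})$, which for $j=0$ is the input. For $j\ge1$ we have $s_{j}\in I_{j-1}$. By \eqref{eq:interp}, applying $E_{j-1}$ to the values already computed gives $w(z,s_{j})$ for $z\in Z_{H_{j-1}}$, with error $O(h^{A})$ and at cost $O(1)$ per node. To these values we apply the matrix with entries $S_{t-s_{j}}b_{z}^{H_{j-1}}(x)$, $(x,t)\in\Gamma_{j}$, truncated in the same way. Its norm is bounded and it obeys the same cost bound as $\mathbf{K}_{j}$. By \eqref{eq:quasi} and \eqref{eq:w-smooth}, the result is the required $\mathbf{a}_{j}$. By \eqref{eq:interp}, the exact values $\mathbf{w}:=\Pi_{j}w$ satisfy
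\begin{equation}
\mathbf{w}=\mathbf{a}_{j}+\mathbf{K}_{j}F_{0}(\mathbf{w})+O(h^{A}).\label{eq:discrete}
\end{equation}

\emph{Step 2: the short intervals.} For $j<J$ we have $\|\mathbf{K}_{j}\|\le Ch^{2\eta}$. Start from $\mathbf{w}^{(0)}=0$ and iterate $\mathbf{w}^{(i+1)}:=\mathbf{a}_{j}+\mathbf{K}_{j}F_{0}(\mathbf{w}^{(i)})$. By \eqref{eq:discrete},
\[
\|\mathbf{w}^{(i+1)}-\mathbf{w}\|\le Ch^{2\eta}\|\mathbf{w}^{(i)}-\mathbf{w}\|+Ch^{A}.
\]
After $\lceil A/(2\eta)\rceil$ steps the error is $O(h^{A})$.

\emph{Step 3: an approximate inverse on the long interval.} Let $j=J$, and drop the subscripts of $\Pi,E,\K,\mathbf{K},\mathbf{a}$. For $V\in C(\M\times I_{J};\mathbb{C})$, acting by multiplication, put
\[
\mathcal{G}[V]:=\sum_{i\ge0}(\K V)^{i}\K.
\]
On $C(\M\times I_{J};\mathbb{C})$, the $i$-th term has norm at most $\|V\|_{\infty}^{i}T^{i+1}/(i+1)!$. So $\mathcal{G}$ is entire, is bounded on bounded sets, and satisfies $\mathcal{G}[V]=\K+\mathcal{G}[V]V\K$.

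Take $V=F'(w)$, $\mathbf{D}:=\operatorname{diag}F'(\mathbf{w})$ and $\mathbf{G}:=\Pi\mathcal{G}[V]E$. Since $\mathbf{D}\Pi=\Pi V$,
\begin{equation}
(\Id+\mathbf{G}\mathbf{D})(\Id-\mathbf{K}\mathbf{D})-\Id=(\mathbf{G}-\mathbf{K}-\mathbf{G}\mathbf{D}\mathbf{K})\mathbf{D}=\Pi\mathcal{G}[V](\Id-E\Pi)V\K E\mathbf{D}.\label{eq:inverse}
\end{equation}
We claim that this matrix has norm $O(h^{\eta})$. Let $\|\phi\|_{\infty}\le1$. By \eqref{eq:smoothing}, $\|\K\phi(t)\|_{C^{1}}\le C$. By \eqref{eq:gauss} it follows that
\[
\K\phi(t+\tau)-\K\phi(t)=(S_{\tau}-\Id)\K\phi(t)+O(\tau)=O(\sqrt{\tau}).
\]
The value of $E\Pi$ at a point uses nodes within $CH_{J-1}$ in space and $CH_{J-1}^{2}$ in time. On such a set, $\K\phi$ oscillates by $O(H_{J-1})$. By \eqref{eq:w-smooth}, $V$ oscillates there by $O(H_{J-1}/H_{J})=O(h^{\eta})$. The operator $E\Pi$ is bounded and reproduces constants, so $\|(\Id-E\Pi)V\K\|\le Ch^{\eta}$. The other factors in \eqref{eq:inverse} are bounded, and the claim follows.

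\emph{Step 4: prediction.} By Lemma \ref{lem:perturb}, $f\mapsto u_{f}$ extends holomorphically to the complex $\varrho$-neighborhood of $W$, and its values lie in the rectangle. Hence
\[
\Phi(f):=\big(\Pi u_{f},\ \Pi\mathcal{G}[F'(u_{f})]E\big)
\]
satisfies the assumptions of Lemma \ref{lem:predict}. The norm is the larger of the vector and matrix norms, and $N=|\Gamma_{J}|+|\Gamma_{J}|^{2}=O(h^{-(4d+8)\eta})$. By Theorem \ref{thm:split}, the entries of the input $\mathbf{a}_{0}$ at time $0$ can serve as $\tilde{f}$. Also $\Phi(f)=(\mathbf{w},\mathbf{G})+O(H^{\gamma})$, because $\|w-u_{f}\|_{\infty}\le CH^{\gamma}$.

We decrease $\theta$ so that $\theta\le\min(\eta,\gamma/2)$. At cost $O(h^{-(4d+10)\eta})$ we then obtain $\mathbf{w}^{(0)}=\mathbf{w}+O(h^{\theta})$ and $\tilde{\mathbf{G}}=\mathbf{G}+O(h^{\theta})$, and from them the matrix $\mathbf{B}:=\Id+\tilde{\mathbf{G}}\operatorname{diag}F_{0}'(\mathbf{w}^{(0)})$. By Step 3,
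\[
\|\mathbf{B}\|\le C,\qquad\|\Id-\mathbf{B}(\Id-\mathbf{K}\mathbf{D})\|\le Ch^{\theta}.
\]

\emph{Step 5: correction.} We run the simplified Newton iteration
\[
\mathbf{w}^{(i+1)}:=\mathbf{w}^{(i)}+\mathbf{B}\big(\mathbf{a}+\mathbf{K}F_{0}(\mathbf{w}^{(i)})-\mathbf{w}^{(i)}\big).
\]
The entries of $\mathbf{B}$ depend on the input, so it is applied with product gates. One step costs $O(Nh^{-\eta})$. Put $\mathbf{e}^{(i)}:=\mathbf{w}^{(i)}-\mathbf{w}$. By \eqref{eq:discrete}, the vector in parentheses equals $-(\Id-\mathbf{K}\mathbf{D})\mathbf{e}^{(i)}+O(\|\mathbf{e}^{(i)}\|^{2}+h^{A})$. Therefore
\[
\|\mathbf{e}^{(i+1)}\|\le C\big(h^{\theta}\|\mathbf{e}^{(i)}\|+\|\mathbf{e}^{(i)}\|^{2}+h^{A}\big).
\]
By induction, $\|\mathbf{e}^{(i)}\|\le C_{i}(h^{(i+1)\theta}+h^{A})$, so $\lceil A/\theta\rceil$ steps suffice.

The numbers of intervals and of iterations do not depend on $h$, so the depth is bounded. The total cost is $O(H^{-d}h^{-(4d+10)\eta})$, and \eqref{eq:budget} completes the proof.
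\end{proof}

\begin{proof}[Proof of theorem \ref{thm:R}]
On $\M\times[0,T]$ we have the interpolation inequality $\|e\|_{C^{2}}\le C\|e\|_{\infty}^{1/3}\|e\|_{C^{3}}^{2/3}$. Both $v$ and $w$ have $C^{3}$ norm $O(h^{-6})$, and $A=3r+2(5d+17)$. It is therefore enough to construct outputs with uniform error $O(h^{A})$ whose $C^{3}$ norm in $(x,t)$ is $O(h^{-5d-17})$.

(i) Let $\zeta_{0}:=\zeta(t/H_{1}^{2})$, $\zeta_{J}:=1-\zeta(t/H_{J}^{2})$, and $\zeta_{j}:=\zeta(t/H_{j+1}^{2})-\zeta(t/H_{j}^{2})$ for $0<j<J$. On $[0,T]$ these functions sum to $1$, and $\zeta_{j}$ vanishes outside $I_{j}$. If $\mathbf{w}_{j}$ are the given values, we output $\sum_{j}\zeta_{j}E_{j}\mathbf{w}_{j}$. Its error is $O(h^{A})$ by \eqref{eq:interp}, and its $C^{3}$ norm is $O(h^{-6})$. Each basis function of $E_{j}$ is a product of three functions from a fixed finite family of smooth compactly supported functions, composed with affine maps of $(x,t)$. The cost is thus $O(\sum_{j}|\Gamma_{j}|h^{-\eta})=O(h^{-d})$.

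(ii) We treat each chart separately and drop the index $\nu$. For $z\in\R^{d}$ put $\phi_{z}(x):=\chi(x)\beta((\kappa x-z)/h)$, and define
\[
G(y,\xi,s):=(Y_{H^{2}s}\phi_{y-h\xi})(\kappa^{-1}y),\qquad y\in(-3,3)^{d},\quad\xi\in\R^{d},\quad s\ge0.
\]
At $x\in O(3)$, the contribution of the chart to $v(x,t)$ is
\begin{equation}
\sum_{k}c_{k}G(y,\xi_{k},s),\qquad y=\kappa x,\quad\xi_{k}=y/h-k,\quad s=t/H^{2}.\label{eq:fine}
\end{equation}
Outside $O(3/2)$ its contribution is negligible, by \eqref{eq:gauss}. Let $M:=\lceil(H/h)^{2}\rceil\asymp h^{-2\delta}$. If $|\xi|_{\infty}\ge M$, the point $\kappa^{-1}y$ is at distance at least $cMh\ge cHh^{-\delta}$ from the support of $\phi_{y-h\xi}$. Only times up to $(r+2)H^{2}$ occur in $Y_{t}$. Hence $G$ is negligible for $|\xi|_{\infty}\ge M$.

\emph{Smoothness of $G$.} We claim that the derivatives of $G$ of order $i$ are $O(M^{i})$. Extend the coordinate vector fields of $O(3)$ to smooth fields $\partial_{1},\dots,\partial_{d}$ on $\M$, and let $D_{l}:=\partial_{z_{l}}+\partial_{l}$. By a \emph{bump family} we mean a fixed finite sum of terms $h^{j}\chi'(x)\beta'((\kappa x-z)/h)$, with $j\ge0$, $\chi'\in C_{c}^{\infty}(O(1))$ and $\beta'\in C_{c}^{\infty}(\R^{d})$. The operators $D_{l}$, $h\partial_{z_{l}}$ and $h^{2}\Delta$ map bump families to bump families. For any bump family $\phi_{z}$ and any product $D$ of $i$ operators $D_{l}$, we have
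\begin{equation}
\|DS_{t}\phi_{z}\|_{C^{b}(\M)}\le Ch^{-b}M^{i},\qquad b\ge0,\quad0\le t\le(r+2)H^{2}.\label{eq:diag}
\end{equation}
For $i=0$ this follows from \eqref{eq:smoothing}. For $i\ge1$ we use
\[
(\partial_{t}-\Delta)DS_{t}\phi_{z}=[D,\Delta]S_{t}\phi_{z}.
\]
The commutator $[D,\Delta]$ is a sum of terms $PD'$. Here $D'$ is a shorter product, and $P$ is an iterated commutator of $\Delta$ with the fields $\partial_{l}$, which is a fixed operator on $\M$ of order at most $2$. The initial value $D\phi_{z}$ is a bump family. By Duhamel's formula, \eqref{eq:smoothing} and induction on $i$, the left side of \eqref{eq:diag} is at most $Ch^{-b}+CH^{2}h^{-b-2}M^{i-1}$. This proves \eqref{eq:diag}.

In the definition of $G$, the derivative $\partial_{y_{l}}$ acts as $D_{l}$, and $\partial_{\xi_{l}}$ acts as $-h\partial_{z_{l}}$. The derivative $\partial_{s}$ either falls on $\zeta(s)$, or replaces the bump family $\phi_{z}$ by $(H/h)^{2}h^{2}\Delta\phi_{z}$. So the claim follows from \eqref{eq:diag}.

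Extend $G(y,M\xi',s)$ to $s<0$ by Seeley's operator \cite{Seeley}, a linear extension operator from a half-space that is bounded in every $C^{i}$ norm. Then multiply by a fixed cutoff. Since $G=0$ for $s\ge2$, we obtain a smooth gate $\varphi$ in $2d+1$ variables, of bandwidth $M$, such that
\[
\varphi(y,\xi/M,s)=G(y,\xi,s)\qquad\text{for }|y|_{\infty}\le2,\quad|\xi|_{\infty}\le4M,\quad s\ge0.
\]

\emph{Selection.} For $l=2,4$ put
\[
\omega_{l}(\xi):=\prod_{i=1}^{d}\tfrac12\big(\tanh(\xi^{(i)}+lM)-\tanh(\xi^{(i)}-lM)\big)\in[0,1],
\]
where $\xi^{(i)}$ are the coordinates of $\xi$. Up to $O(e^{-2M})$, this equals $1$ for $|\xi|_{\infty}\le(l-1)M$ and $0$ for $|\xi|_{\infty}\ge(l+1)M$. For each residue class $\ell\in\Z^{d}/8M\Z^{d}$ we compute
\[
\bar{c}_{\ell}:=\sum_{k\in\ell}c_{k}\omega_{2}(\xi_{k}),\qquad\bar{\xi}_{\ell}:=\sum_{k\in\ell}\xi_{k}\omega_{4}(\xi_{k}),
\]
where $k$ runs over the indices that occur in \eqref{eq:fine}. Each $k$ costs $O(1)$. We claim that for $|y|_{\infty}\le2$, up to a negligible error,
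\begin{equation}
\bar{c}_{\ell}\,\varphi(y,\bar{\xi}_{\ell}/M,s)=\sum_{k\in\ell}c_{k}G(y,\xi_{k},s).\label{eq:select}
\end{equation}
If $|\xi_{k}|_{\infty}>3M$ for all $k\in\ell$, both sides are negligible, because $\varphi$ is bounded. Otherwise one index $k\in\ell$ has $|\xi_{k}|_{\infty}\le3M$, and all other indices $k'\in\ell$ have $|\xi_{k'}|_{\infty}\ge5M$. Up to negligible errors we then have $\bar{\xi}_{\ell}=\xi_{k}$, the left side is $c_{k}\omega_{2}(\xi_{k})G(y,\xi_{k},s)$, and the right side is $c_{k}G(y,\xi_{k},s)$. If $|\xi_{k}|_{\infty}\le M$, then $1-\omega_{2}(\xi_{k})$ is negligible. If not, $G(y,\xi_{k},s)$ is negligible. This proves \eqref{eq:select}.

Let $\tilde{\chi}\in C_{c}^{\infty}(\R^{n})$ equal $1$ on $O(3/2)$ and vanish on $\M\setminus O(2)$. The output for the chart is $\tilde{\chi}(x)\sum_{\ell}\bar{c}_{\ell}\,\varphi(y,\bar{\xi}_{\ell}/M,s)$, and its error is negligible on all of $\M\times[0,T]$. Its cost is
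\[
O\big(h^{-d}+M^{d}M^{2d+1}h^{-\eta}\big)=O(h^{-d}),
\]
since $(6d+2)\delta+\eta\le9d\delta\le d$. Finally, $\bar{c}_{\ell}$, $\bar{\xi}_{\ell}$, $y$ and $s$ have $C^{3}$ norm $O(h^{-d-4})$ as functions of $(x,t)$, and $\|\varphi\|_{C^{3}}=O(h^{-1})$. There are $O(h^{-d})$ classes. So the output has $C^{3}$ norm $O(h^{-4(d+4)-1-d})=O(h^{-5d-17})$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:main}]
Let $h=c\epsilon^{1/r}$. Compose the circuits of Theorems \ref{thm:C}, \ref{thm:D} and \ref{thm:R}, and add the two outputs. This gives a circuit of cost $O(h^{-d})$ with the bounded inputs $(\vec{f},x,t)$. Theorem \ref{thm:emulate} converts it into an MLP $\tilde{u}$ of bounded depth, with $O(h^{-d})$ weights of magnitude $O(h^{-C})$, such that
\[
\|\tilde{u}(\vec{f},\cdot,\cdot)-(v+w)\|_{C^{2}(\M\times[0,T])}\le Ch^{r},\qquad\forall f\in W.
\]
Since $F$ is locally Lipschitz, Theorem \ref{thm:split} gives
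\[
\E\big(f,\tilde{u}(\vec{f},\cdot,\cdot)\big)\le\E(f,v+w)+Ch^{r}\le Ch^{r}.
\]
For a small enough $c$, the right side is at most $\epsilon$ and all the smallness assumptions on $h$ hold.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:lower}]
The network depends on at most $N$ of the inputs that describe $f$. In a fixed compact part of a chart, choose $2(N+1)$ disjoint cubes of side $\sigma\asymp(N+1)^{-1/d}$. In each cube place a rescaled copy of a fixed nonnegative smooth bump function of height $1$.

(i) At least $N+1$ cubes contain none of the sample points on which the network depends. Let $f$ be $c\sigma^{r}$ times the sum of their bumps. For small $c$ we have $f\in W$, and the network gives the same output for $f$ and for $0$. The difference $e:=u_{f}-u_{0}$ solves $e_{t}=\Delta e+Ve$ with $|V|\le L_{F}$, and $e\ge0$ by comparison. Hence
\[
\int_{\M}e(t)\,d\mu\ge\exp(-L_{F}T)\int_{\M}f\,d\mu\ge c\sigma^{r}.
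\]
So $\|e(t)\|_{p}\ge c\sigma^{r}$, and the error for one of the two initial conditions is at least half of this.

(ii) In the span of $N+1$ of the bumps, consider the sphere $\|f\|_{W_{p}^{r}}=R$. The supports are disjoint, so $\|f\|_{p}\ge c\sigma^{r}$ on it. By the Borsuk-Ulam theorem, the at most $N$ functionals on which the network depends agree at some pair $\pm f$ of this sphere. For one of the two, the error at $t=0$ is at least $\|f\|_{p}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:interval-nl}]
The proof of the lower bound used only $t=0$, so it is unchanged. For the upper bound, let $\M$ be the circle $\{(\cos2\pi x,\sin2\pi x)\}$ with the metric $dx^{2}/\alpha$. Two smooth gates compute this parametrization, and $W_{\sin}$ lies in a ball $W$ of $W_{2}^{r}(\M)$. Let $h=1/K$ and $g:=\sum_{k\le K}c_{k}\sin(2\pi kx)$. Then \eqref{eq:g} holds, by Parseval's identity and the bounds $\sum_{k}|c_{k}|\le C$ and $\sum_{k>K}|c_{k}|\le CK^{-1/2}$.

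The fine part $v$ is $\zeta(t/H^{2})$ times the sum \eqref{eq:trig}, with $c_{k}$ replaced by $(1-e^{-\lambda_{k}H^{2}})^{r}c_{k}$. By the proof of Theorem \ref{thm:interval}, it is computed at cost $O(K)$ with error $O(H^{-4}h^{r+4})=O(h^{r})$ in $C^{2}$.

For the coarse part we need $\Pi_{0}a_{0}$. By \eqref{eq:a0}, the $k$-th sine coefficient of $a_{0}(t)$ is $c_{k}$ times a known factor of size $O(e^{-\lambda_{k}H^{2}})$. Let $Q:=\lceil h^{-\eta}\rceil$ and $N:=Q^{J+2}\asymp H^{-1}h^{-\eta}$. The modes $k\ge N$ are negligible. For each of the $O(h^{-4\eta})$ time nodes of $\Gamma_{0}$, the fast Fourier transform of radix $Q$ \cite{CT} evaluates the remaining sum at all the points $i/N$. It uses $J+2$ linear layers with bounded coefficients, at cost $O(NQ)$. Lagrange interpolation at $m$ neighboring points then gives the values on $Z_{H_{-1}}$, with error $O((NH)^{-m})=O(h^{A})$. The total cost is $O(H^{-1}h^{-6\eta})=O(K)$.

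Theorems \ref{thm:D} and \ref{thm:R}(i) now compute $w$ at cost $O(K)$, and we conclude as in the proof of Theorem \ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CSW} N. Chandramoorthy, D. Sanz-Alonso and N. Waniorek, From spectral methods to sample complexity bounds for Fourier neural operators, arXiv:2607.00320.
\bibitem{CLY} S. Y. Cheng, P. Li and S.-T. Yau, On the upper estimate of the heat kernel of a complete Riemannian manifold, Amer. J. Math. 103 (1981).
\bibitem{CDS} A. Cohen, R. DeVore and C. Schwab, Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDEs, Anal. Appl. 9 (2011).
\bibitem{CT} J. W. Cooley and J. W. Tukey, An algorithm for the machine calculation of complex Fourier series, Math. Comp. 19 (1965).
\bibitem{DLM} T. De Ryck, S. Lanthaler and S. Mishra, On the approximation of functions by tanh neural networks, Neural Networks 143 (2021).
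\bibitem{DM} T. De Ryck and S. Mishra, Generic bounds on the approximation error for physics-informed (and) operator learning, arXiv:2205.11393.
\bibitem{DHM} R. DeVore, R. Howard and C. Micchelli, Optimal nonlinear approximation, Manuscripta Math. 63 (1989).
\bibitem{FOW} T. Furuya, R. Ozawa and J.-N. Wang, Approximation theory of Laplacian-based neural operators for reaction-diffusion systems, arXiv:2605.12025.
\bibitem{FTO} T. Furuya, K. Taniguchi and S. Okuda, Quantitative approximation for neural operators in nonlinear parabolic equations, arXiv:2410.02151.
\bibitem{GS} L. Greengard and J. Strain, The fast Gauss transform, SIAM J. Sci. Statist. Comput. 12 (1991).
\bibitem{HSZ} L. Herrmann, C. Schwab and J. Zech, Neural and spectral operator surrogates: unified construction and expression rate bounds, arXiv:2207.04950.
\bibitem{Kr} A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins and H. S\'aez de Oc\'ariz Borde, Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation, arXiv:2606.26705.
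\bibitem{LMK} S. Lanthaler, S. Mishra and G. E. Karniadakis, Error estimates for DeepONets: a deep learning framework in infinite dimensions, arXiv:2102.09618.
\bibitem{LuLu} L. Lu, P. Jin, G. Pang, Z. Zhang and G. E. Karniadakis, Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators, Nature Machine Intelligence 3 (2021).
\bibitem{Mh} H. N. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Computation 8 (1996).
\bibitem{Novak} E. Novak, Deterministic and Stochastic Error Bounds in Numerical Analysis, Lecture Notes in Math. 1349, Springer, 1988.
\bibitem{RPK} M. Raissi, P. Perdikaris and G. E. Karniadakis, Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019).
\bibitem{Sch} H. Schaeffer, Neural network approximation and structural complexity of semilinear PDEs with lower bounds, arXiv:2610.40384.
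\bibitem{Seeley} R. T. Seeley, Extension of $C^{\infty}$ functions defined in a half space, Proc. Amer. Math. Soc. 15 (1964).
\bibitem{Taylor} M. E. Taylor, Partial Differential Equations III: Nonlinear Equations, 2nd ed., Springer, 2011.
\bibitem{Wendland} H. Wendland, Scattered Data Approximation, Cambridge University Press, 2005.
\bibitem{Xu} J. Xu, A novel two-grid method for semilinear elliptic equations, SIAM J. Sci. Comput. 15 (1994).
\bibitem{ZD} Y. Zelig and S. Dekel, Numerical methods for PDEs over manifolds using spectral physics informed neural networks, arXiv:2302.05322.
\end{thebibliography}

\end{document}
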